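# Efetov's eigenvalue density for weakly non-Hermitian Gaussian matrices: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian ensembles of weakly non-Hermitian complex matrices and of weakly asymmetric real matrices are considered. They are the matrix form of Efetov's zero-dimensional theory of disorder with a direction. We give a short proof of his formulas for the limiting density of eigenvalues in both ensembles, including the $\delta$-function on the real axis in the orthogonal case. The proof covers every energy, every fixed positive value of the scaled non-Hermiticity, and both parities of the matrix size. Convergence is locally uniform and in total variation. Real eigenvalues are counted through an exact expression for the covariance of the characteristic polynomial with its sign. The only asymptotic step is the limit of one explicit Laplace transform. No supermatrices, joint eigenvalue densities, Pfaffians or asymptotics of Hermite polynomials are needed. The physical reduction of a continuum Hamiltonian to the zero-dimensional theory is not treated.

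## I. Introduction

A particle in a random potential and a constant imaginary vector potential has a non-Hermitian Hamiltonian, and its energy levels can leave the real axis [1]. Efetov [2] studied this problem with a supermatrix $\sigma$-model and calculated the density of levels in the zero-dimensional limit. The answer depends strongly on time reversal. If this symmetry is broken (unitary ensemble), the density is smooth. If it is preserved (orthogonal ensemble), a positive fraction of the levels stays exactly real. Efetov identified the zero-dimensional theory with Gaussian matrices whose anti-Hermitian part is smaller than the Hermitian one by a factor of order $N^{-1/2}$, where $N$ is the size. In this form his result is a precise limit theorem, and it has been studied as such ever since.

The unitary density was found by Fyodorov, Khoruzhenko and Sommers, first by supersymmetry and then by orthogonal polynomials [3]. Rigorous asymptotic analyses based on integral representations are given in Refs. [4,5].

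The orthogonal ensemble is harder. Forrester and Nagao [6] started from the joint density of all eigenvalues [7], wrote the correlations as Pfaffians and constructed the required skew-orthogonal polynomials. Byun, Kang, Lee and Lee [8] deduced from these formulas the density of real eigenvalues throughout the band, for even $N$. Their proof uses hypergeometric functions at the band center, a differential identity, Plancherel–Rotach asymptotics and estimates of oscillatory integrals. Finite-size corrections are obtained in Ref. [9], and the limiting density of nonreal eigenvalues throughout the band in Ref. [10].

The purpose of this paper is to prove the whole limit theorem directly from the distribution of the matrix entries. Several tools are borrowed. Densities are expressed through characteristic polynomials of smaller matrices, as was done by Edelman, Kostlan and Shub [11] and by Edelman [12]. We use the Kac–Rice form of this reduction, developed by Fyodorov [13]. The second moments of characteristic polynomials are known [14]. The device of differentiating the sign of a determinant is taken from Tribe and Zaboronski [15], who applied it to the real Ginibre ensemble. Everything we need from these works is proved below.

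Two observations make the proof short. First, the density of real eigenvalues involves the mean of $|\det|$, and we write

$$
\langle|\det|\rangle=\operatorname{Cov}(\operatorname{sgn}\det,\det)+\langle\operatorname{sgn}\det\rangle\langle\det\rangle .
$$

The covariance turns out to be the kernel of the *unitary* ensemble, up to an explicit factor. For the other term the bound $|\operatorname{sgn}|\le1$ is sufficient. Second, this kernel is a partial sum of a series with nonnegative terms and a known generating function. Its limit therefore follows from the continuity theorem for Laplace transforms, as in the classical heat-kernel proof of Weyl's law [16]. The same generating function underlies the contour integrals of Ref. [5].

Section II defines the ensembles and states the theorem. Section III reduces the problem to characteristic polynomials. The unitary ensemble is treated in Section IV and the orthogonal one in Section V. Section VI discusses the result. One Jacobian and one angular distribution are computed in the Appendix.

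## II. The model and the limiting density

Fix $\alpha>0$. Let $A$ and $B$ be independent centered Gaussian $N\times N$ matrices, and denote averages by angle brackets. In the *unitary ensemble* both are Hermitian, and

$$
H=A+i\alpha N^{-1/2}B,\qquad \langle A_{ij}A_{kl}\rangle=\langle B_{ij}B_{kl}\rangle=N^{-1}\delta_{il}\delta_{jk}. \tag{2.1}
$$

In the *orthogonal ensemble* $A$ is real symmetric, $B$ is real antisymmetric, and

$$
H=A+\alpha N^{-1/2}B,\qquad
\langle A_{ij}A_{kl}\rangle=\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}N,\quad
\langle B_{ij}B_{kl}\rangle=\frac{\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}}N. \tag{2.2}
$$

These are the ensembles of Ref. [2], in energy units for which the band is $[-2,2]$.

Let $\epsilon_k'+i\epsilon_k''$ be the eigenvalues of $H$. We magnify the imaginary part $y$ by setting $Y=Ny$, and study the probability distribution

$$
p_N(\epsilon,Y)=\frac1N\Big\langle\sum_k\delta(\epsilon-\epsilon_k')\,\delta(Y-N\epsilon_k'')\Big\rangle . \tag{2.3}
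$$

Efetov's parameters are

$$
\nu=\frac{\sqrt{(4-\epsilon^2)_+}}{2\pi},\qquad \Delta=\frac1{N\nu},\qquad a=\sqrt2\,\pi\nu\alpha,\qquad x=\frac{2\pi y}{\Delta}=2\pi\nu Y . \tag{2.4}
$$

We write $\operatorname{erfc}u=\frac2{\sqrt\pi}\int_u^\infty e^{-t^2}dt$.

**Theorem.** *Fix $\alpha>0$ and let $N\to\infty$ through all integers. For the unitary ensemble (2.1),*

$$
p_N(\epsilon,Y)\to\frac{\sqrt\pi\,\nu^2}{a}\,e^{-x^2/4a^2}\int_0^1\cosh(xt)\,e^{-a^2t^2}dt . \tag{2.5}
$$

*For the orthogonal ensemble (2.2), $p_N=p_N^r(\epsilon)\,\delta(Y)+p_N^c(\epsilon,Y)$ with continuous functions $p_N^r$ and $p_N^c$, and*

$$
p_N^r(\epsilon)\to\nu\int_0^1e^{-a^2t^2}dt, \tag{2.6}
$$

$$
p_N^c(\epsilon,Y)\to\pi\nu^2\operatorname{erfc}\Big(\frac{|x|}{2a}\Big)\int_0^1t\sinh(|x|t)\,e^{-a^2t^2}dt . \tag{2.7}
$$

*The right-hand sides are read as zero for $|\epsilon|\ge2$. The limits are uniform on compact sets of $(\epsilon,Y)\in\mathbb R^2$. In both ensembles the distribution $p_N$ also converges in total variation.*

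The density used in Ref. [2] is $P(\epsilon,y)=Np_N(\epsilon,Ny)$. Since $N\nu=1/\Delta$ and $N\delta(Y)=2\pi\delta(x)/\Delta$, Eqs. (2.5)–(2.7) are exactly the formulas for $P$, $P_r$ and $P_c$ in Secs. IV and V of that paper.

For the proof take $N>\max(1,\alpha^2)$ and set

$$
X=\sigma H,\qquad \sigma^2=\frac{N^2}{N+\alpha^2},\qquad \tau=\frac{N-\alpha^2}{N+\alpha^2}\in(0,1). \tag{2.8}
$$

The covariances become

$$
\begin{aligned}
\text{unitary:}&\quad \langle X_{ij}\bar X_{kl}\rangle=\delta_{ik}\delta_{jl},\qquad \langle X_{ij}X_{kl}\rangle=\tau\,\delta_{il}\delta_{jk};\\
\text{orthogonal:}&\quad \langle X_{ij}X_{kl}\rangle=\delta_{ik}\delta_{jl}+\tau\,\delta_{il}\delta_{jk}.
\end{aligned}\tag{2.9}
$$

Let $X_n$ be an $n\times n$ matrix with these covariances and the same $\tau$. Put $\chi_n(z)=\det(z-X_n)$, with $\chi_0=1$.

Three properties follow at once from Eq. (2.9). The law of $X_n$ is invariant under unitary or orthogonal conjugation, respectively. Its lower right block of size $n-j$ is a copy of $X_{n-j}$, independent of the first $j$ columns. Its entries have a joint density, so its eigenvalues are almost surely simple.

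The point $(\epsilon,Y)$ corresponds to the following point in the spectral plane of $X$:

$$
z=\xi+i\eta=\sigma\,(\epsilon+iY/N). \tag{2.10}
$$

Thus a mean number of eigenvalues of $X$ per unit area is converted into $p_N$ by the factor $\sigma^2/N^2$. For a mean number per unit length of the real axis the factor is $\sigma/N$. We abbreviate

$$
\omega(\xi)=e^{-\xi^2/2(1+\tau)} .
$$

## III. Reduction to characteristic polynomials

### A. Counting eigenvalues

We count eigenvalues $z$ together with their eigenlines, represented by unit vectors $v$. There are three cases:

1. $X_n$, $z$ and $v$ are complex. Put $d=2$.
2. $X_n$, $z$ and $v$ are real. Put $d=1$.
3. $X_n$ is real and $z$ is not, so that $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent. Put $d=2$.

In each case the Gaussian vector $X_nv$ has a density $\phi_v$ on $\mathbb R^{dn}$. Summing over the eigenvalues of the given kind, we have

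$$
\Big\langle\sum_kf(z_k,X_n)\Big\rangle=\int d^dz\int dv\;\phi_v(zv)\,\Big\langle|\chi_n'(z)|^d f(z,X_n)\,\Big|\,X_nv=zv\Big\rangle . \tag{3.1}
$$

Here $f$ is measurable, and is either nonnegative or satisfies $\langle\sum_k|f|\rangle<\infty$. The inner integral runs over lines. Their total volume is the area of the unit sphere divided by $2$ or by $2\pi$:

$$
\int dv=\frac{\pi^{n/2}}{\Gamma(n/2)}\quad(d=1),\qquad \int dv=\frac{\pi^{n-1}}{(n-1)!}\quad(d=2). \tag{3.2}
$$

Equation (3.1) is a change of variables, carried out in Appendix A.

### B. The first two moments

Expand each determinant over permutations and use Wick's theorem. Every factor $z\delta_{ij}-X_{ij}$ is either replaced by its mean or contracted with another factor.

In a single determinant an uncontracted factor must be a fixed point of the permutation, and gives $z$. Two factors have a nonzero contraction only if they form a transposition, which together with its sign gives $-\tau$. Hence $C_n(z)=\langle\chi_n(z)\rangle$ is a sum over partial matchings of the indices, and

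$$
C_0=1,\qquad C_n'=nC_{n-1},\qquad C_{n+1}=zC_n-n\tau C_{n-1}=(z-\tau\partial_z)C_n . \tag{3.3}
$$

These are the Hermite polynomials $C_n(z)=\tau^{n/2}\mathrm{He}_n(z/\sqrt\tau)$, whose zeros are real. Define

$$
K_n(z,w)=\sum_{k=0}^{n-1}\frac{C_k(z)C_k(w)}{k!}. \tag{3.4}
$$

Now consider $D_n(z,w)=\langle\chi_n(z)\chi_n(w)\rangle$ in the orthogonal ensemble. The factors not contracted with the other determinant fill whole cycles, namely fixed points and transpositions. So the remaining factors also fill whole cycles.

A contraction between the determinants joins the entry $(i,j)$ either to $(i,j)$, with weight $1$, or to $(j,i)$, with weight $\tau$. For $i=j$ we count these as two terms. Consecutive entries $(i,j)$, $(j,k)$ of a cycle must make the same choice, since otherwise the second determinant would use row $j$ or column $j$ twice. Each such cycle therefore reappears in the second determinant, either copied or reversed, and its sign is squared.

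The indices thus split into three sets. The $k$ indices without contractions between the determinants contribute $C_k(z)C_k(w)$. The $l$ indices in copied cycles carry an arbitrary permutation and contribute $l!$. The $m$ indices in reversed cycles contribute $m!\,\tau^m$. There are $n!/(k!\,l!\,m!)$ splittings, so

$$
D_n(z,w)=n!\sum_{k+m\le n}\tau^m\,\frac{C_k(z)C_k(w)}{k!}. \tag{3.5}
$$

In the unitary ensemble the same count applies to $\chi_n(z)\overline{\chi_n(z)}$. By Eq. (2.9) there are now no reversed cycles, and

$$
\langle|\chi_n(z)|^2\rangle=n!\,K_{n+1}(z,\bar z)\qquad\text{(unitary)}. \tag{3.6}
$$

The orthogonal moment can be expressed through the same kernel. Put

$$
W_j=\frac{C_{j+1}(z)C_j(w)-C_j(z)C_{j+1}(w)}{j!},\qquad W_{-1}=0 .
$$

The recurrence (3.3) gives $W_j=\tau W_{j-1}+(z-w)C_j(z)C_j(w)/j!$. Thus $W_j/(z-w)$ is the sum of the terms with $k+m=j$ in Eq. (3.5). Using also $C_k'=kC_{k-1}$, we get

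$$
\frac{(z-w)D_n(z,w)}{n!}=\sum_{j=0}^nW_j=(\partial_w-\partial_z)K_{n+2}(z,w). \tag{3.7}
$$

## IV. Density of eigenvalues: unitary ensemble

By invariance we may take $v=e_1$ in Eq. (3.1). The density of the first column of $X_N$ at $ze_1$ is

$$
\phi_{e_1}(ze_1)=\frac{\omega(\xi)^2\,e^{-\eta^2/(1-\tau)}}{\pi^N\sqrt{1-\tau^2}} .
$$

Given this column, $\chi_N'(z)=\chi_{N-1}(z)$. By Eqs. (3.2) and (3.6), the mean number of eigenvalues per unit area is

$$
\rho(z)=\frac{\omega(\xi)^2\,e^{-\eta^2/(1-\tau)}}{\pi\sqrt{1-\tau^2}}\,K_N(z,\bar z). \tag{4.1}
$$

With $z$ as in Eq. (2.10), introduce the nonnegative weights and their partial sum

$$
\mu_k=\frac{\omega(\xi)^2\,|C_k(z)|^2}{\sqrt{2\pi N}\;k!},\qquad S_N(\epsilon,Y)=\sum_{k=0}^{N-1}\mu_k . \tag{4.2}
$$

Substituting Eq. (2.8) into Eq. (4.1) gives, exactly,

$$
p_N(\epsilon,Y)=\frac{e^{-Y^2/2\alpha^2}}{\sqrt{2\pi}\,\alpha}\,S_N(\epsilon,Y). \tag{4.3}
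$$

All the asymptotic analysis needed for both ensembles is contained in the next statement.

**Lemma 1.** *Let*

$$
S(\epsilon,Y)=\frac1{2\pi}\int_{-\pi\nu}^{\pi\nu}e^{-2\alpha^2q^2+2Yq}\,dq=\nu\int_0^1\cosh(xt)\,e^{-a^2t^2}dt . \tag{4.4}
$$

*For fixed $\alpha>0$, uniformly on compact subsets of $\mathbb R^2$,*

$$
S_N\to S,\qquad \mu_{N-1}\to0,\qquad \partial_YS_N\to\partial_YS .
$$

*Proof.* We use two classical facts. The first is Mehler's formula [17], valid for complex $u,v$ and $|r|<1$:

$$
\sum_{k\ge0}\frac{r^k}{k!}\mathrm{He}_k(u)\mathrm{He}_k(v)=\frac1{\sqrt{1-r^2}}\exp\frac{2ruv-r^2(u^2+v^2)}{2(1-r^2)} .
$$

The second is the continuity theorem [18]. Suppose that the Laplace transforms of positive measures $M_N$ on $[0,\infty)$ converge, at every positive argument, to that of a finite measure $M$. Then $M_N[0,u]\to M[0,u]$ whenever $u$ is not an atom of $M$.

The claimed limits are continuous, so it suffices to prove convergence along an arbitrary sequence $(\epsilon_N,Y_N)\to(\epsilon,Y)$. Let $M_N$ have mass $\mu_k$ at the point $k/N$, for every $k\ge0$. Fix $\beta>0$ and put $s=e^{-\beta/N}$. Mehler's formula with $r=\tau s$ gives

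$$
\int e^{-\beta u}dM_N(u)=\frac1{\sqrt{2\pi N(1-\tau^2s^2)}}\exp\Big[-\frac{(1-s)\,\xi^2}{(1+\tau)(1+\tau s)}+\frac{s\,\eta^2}{1-\tau s}\Big].
$$

We have $N(1-s)\to\beta$, $N(1-\tau s)\to\beta+2\alpha^2$, $\xi^2/N\to\epsilon^2$ and $N\eta^2\to Y^2$. The transform therefore tends to

$$
\frac{e^{-\beta\epsilon^2/4+Y^2/(\beta+2\alpha^2)}}{\sqrt{4\pi(\beta+2\alpha^2)}}
=\frac1{2\pi}\int_{-\infty}^{\infty}e^{-\beta(q^2+\epsilon^2/4)}\,e^{-2\alpha^2q^2+2Yq}\,dq . \tag{4.5}
$$

This is the Laplace transform of the image $M$ of the measure $(2\pi)^{-1}e^{-2\alpha^2q^2+2Yq}dq$ under the map $q\mapsto q^2+\epsilon^2/4$. The measure $M$ has no atoms, and $M[0,1]=S$. The continuity theorem and monotonicity in $u$ give $M_N[0,u_N]\to S$ whenever $u_N\to1$. The choices $u_N=1-1/N$ and $u_N=1-2/N$ prove the first two claims.

Since the zeros of $C_k$ are real, $|C_k(\xi+i\eta)|^2$ is a polynomial in $\eta^2$ with nonnegative coefficients. So $S_N$ is convex in $Y$, and $\partial_YS_N(\epsilon_N,Y_N)$ lies between the difference quotients with steps $-h$ and $h$. Letting $N\to\infty$ and then $h\to0$ proves the third claim. $\square$

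Since $x/2a=Y/\sqrt2\alpha$, Eq. (4.3) and Lemma 1 give Eq. (2.5).

## V. Density of eigenvalues: orthogonal ensemble

### A. Real eigenvalues

Take $d=1$ and $v=e_1$ in Eq. (3.1). Given $X_ne_1=\lambda e_1$, we have

$$
\chi_n(w)=(w-\lambda)\chi_{n-1}(w),\qquad \chi_n'(\lambda)=\chi_{n-1}(\lambda). \tag{5.1}
$$

The density of the first column at $\lambda e_1$, multiplied by the volume (3.2), equals $c_n\omega(\lambda)$, where

$$
c_n=\frac1{2^{n/2}\,\Gamma(n/2)\sqrt{1+\tau}} .
$$

The duplication formula and the log-convexity of $\Gamma$ give, respectively,

$$
2(1+\tau)(n-1)!\,c_nc_{n+1}=\frac1{\sqrt{2\pi}},\qquad \frac{c_n}{c_{n+1}}\le\sqrt n . \tag{5.2}
$$

The mean number of real eigenvalues of $X_N$ per unit length is therefore

$$
\rho_r(\xi)=c_N\,\omega(\xi)\,\langle|\chi_{N-1}(\xi)|\rangle . \tag{5.3}
$$

The modulus prevents a direct use of Wick's theorem. We remove it by applying Eq. (3.1) once more.

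**Lemma 2.** *In the orthogonal ensemble, for $0<\tau<1$, $n\ge1$ and real $u,w$,*

$$
\operatorname{Cov}\big(\operatorname{sgn}\chi_n(u),\,\chi_n(w)\big)=\frac{\omega(u)\,K_n(u,w)}{\sqrt{2\pi}\;c_{n+1}} . \tag{5.4}
$$

*Proof.* The sign of $\chi_n$ jumps at each real eigenvalue $\lambda$. Almost surely,

$$
\operatorname{sgn}\chi_n(u)=(-1)^n+2\sum_{\lambda<u}\operatorname{sgn}\chi_n'(\lambda).
$$

Multiply by the centered variable $\chi_n(w)-C_n(w)$ and average. The constant drops out. The sum has at most $n$ terms, so Eq. (3.1) applies, and the sign cancels the modulus in the Jacobian. By Eq. (5.1) the covariance equals

$$
2c_n\int_{-\infty}^u\omega(\lambda)\,\big[(w-\lambda)D_{n-1}(\lambda,w)-C_{n-1}(\lambda)C_n(w)\big]\,d\lambda . \tag{5.5}
$$

By Eqs. (3.7) and (3.3), the square bracket divided by $(n-1)!$ is

$$
\sum_{j=0}^{n-2}\frac{C_j(\lambda)C_{j+1}(w)}{j!}-\sum_{j=0}^{n-1}\frac{C_{j+1}(\lambda)C_j(w)}{j!}
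=\big[\partial_\lambda-(\lambda-\tau\partial_\lambda)\big]K_n(\lambda,w).
$$

The integrand in Eq. (5.5) is thus the total derivative $(1+\tau)(n-1)!\,\partial_\lambda[\omega(\lambda)K_n(\lambda,w)]$. Integrating and using Eq. (5.2) gives Eq. (5.4). $\square$

Set $n=N-1$ and $u=w=\xi$. Then Eq. (5.3) becomes

$$
\rho_r(\xi)=\frac{\omega(\xi)^2K_{N-1}(\xi,\xi)}{\sqrt{2\pi}}+c_N\,\omega(\xi)\,C_{N-1}(\xi)\,\langle\operatorname{sgn}\chi_{N-1}(\xi)\rangle . \tag{5.6}
$$

In the notation (4.2), taken at $Y=0$, the first term is $\sqrt N\,(S_N-\mu_{N-1})$. Since $|\operatorname{sgn}|\le1$, the square of the second term is at most

$$
c_N^2\,(N-1)!\,\sqrt{2\pi N}\,\mu_{N-1}=\frac{\sqrt N\,c_N}{2(1+\tau)\,c_{N+1}}\,\mu_{N-1}\le N\mu_{N-1},
$$

where Eq. (5.2) was used twice. Consequently

$$
\Big|\frac{\sqrt N}{\sigma}\,p_N^r(\epsilon)-S_N(\epsilon,0)\Big|\le\mu_{N-1}+\sqrt{\mu_{N-1}} . \tag{5.7}
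$$

As $\sigma/\sqrt N\to1$, Lemma 1 gives $p_N^r(\epsilon)\to S(\epsilon,0)$. This is Eq. (2.6).

### B. Nonreal eigenvalues

Now $d=2$. Choose the phase of $v$ so that $v^Tv\ge0$. Its real and imaginary parts are then orthogonal, and by invariance we may take

$$
v=e_1\cos\theta+ie_2\sin\theta,\qquad 0<\theta\le\pi/4 .
$$

For a uniformly distributed complex line, $b=\sin2\theta$ has density $(N-1)b^{N-2}$ on $[0,1]$ (Appendix B).

The condition $X_Nv=zv$ fixes the first two columns:

$$
X_{11}=X_{22}=\xi,\qquad X_{12}=\eta\cot\theta,\qquad X_{21}=-\eta\tan\theta,
$$

and their other entries vanish. Hence $\chi_N(w)=(w-z)(w-\bar z)\chi_{N-2}(w)$. By Eq. (3.7) with $w=\bar z$, the conditional mean of the Jacobian is

$$
4\eta^2D_{N-2}(z,\bar z)=2\eta\,(N-2)!\;\partial_\eta K_N(z,\bar z). \tag{5.8}
$$

The pair $(X_{12},X_{21})$ has density

$$
\frac1{2\pi\sqrt{1-\tau^2}}\exp\Big[-\frac{(X_{12}-X_{21})^2}{2(1-\tau^2)}-\frac{X_{12}X_{21}}{1+\tau}\Big],
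$$

and here $X_{12}-X_{21}=2\eta/b$ and $X_{12}X_{21}=-\eta^2$. Passing from the two columns to the vector $X_Nv$ divides their density by $(\cos\theta\sin\theta)^N=(b/2)^N$. With $\gamma=\sqrt{2/(1-\tau^2)}$ we obtain

$$
\phi_v(zv)=\frac{\omega(\xi)^2\,e^{\eta^2/(1+\tau)}}{(\pi b)^N(1+\tau)\sqrt{1-\tau^2}}\;e^{-\gamma^2\eta^2/b^2}. \tag{5.9}
$$

The only integral left in Eq. (3.1) is

$$
\int_0^1e^{-\gamma^2\eta^2/b^2}\,\frac{db}{b^2}=\frac{\sqrt\pi}{2\gamma|\eta|}\operatorname{erfc}(\gamma|\eta|).
$$

Collecting Eqs. (3.2), (5.8) and (5.9), we find the mean number of nonreal eigenvalues per unit area:

$$
\rho_c(z)=\frac{\omega(\xi)^2\,e^{\eta^2/(1+\tau)}}{\sqrt{2\pi}\,(1+\tau)}\operatorname{erfc}(\gamma|\eta|)\,\big|\partial_\eta K_N(z,\bar z)\big| . \tag{5.10}
$$

In the variables (2.10) this reads

$$
p_N^c(\epsilon,Y)=\frac{e^{Y^2/2N}}{\sqrt{2(1+\tau)}}\operatorname{erfc}\Big(\frac{|Y|}{\alpha\sqrt{1+\tau}}\Big)\,|\partial_YS_N|
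\;\longrightarrow\;\frac12\operatorname{erfc}\Big(\frac{|Y|}{\sqrt2\,\alpha}\Big)\,|\partial_YS|, \tag{5.11}
$$

by Lemma 1. Differentiating Eq. (4.4) turns the limit into Eq. (2.7).

### C. Normalization

Let $p^U$ and $p^O$ be the limiting distributions for the two ensembles, with the $\delta$-function included in $p^O$. Equations (4.3), (5.7) and (5.11) show that, as distributions in $Y$,

$$
p^O-p^U=\partial_Y\Big[\tfrac12\operatorname{sgn}(Y)\operatorname{erfc}\Big(\frac{|Y|}{\sqrt2\,\alpha}\Big)S(\epsilon,Y)\Big]. \tag{5.12}
$$

A Gaussian integration in Eqs. (4.3) and (4.4) gives $\int p^UdY=\nu$. The bracket in Eq. (5.12) vanishes at infinity, so also $\int p^OdY=\nu$. Since $\int\nu\,d\epsilon=1$, both limits are probability distributions.

Pointwise convergence of probability densities to a probability density implies convergence in total variation (Scheffé's lemma). We apply this with respect to area measure plus length measure on the axis $Y=0$. The theorem is proved. $\square$

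## VI. Discussion

Convergence in total variation gives Efetov's main conclusion for the ensemble (2.2). For every fixed $\alpha>0$, the mean fraction of real eigenvalues tends to

$$
\int_{-2}^2d\epsilon\;\nu\int_0^1e^{-a^2t^2}dt\;\ge\;e^{-2\alpha^2}>0 .
$$

Equation (5.12) shows how the two ensembles are related. Their limiting densities differ by the derivative of one function, and the jump of this function at $Y=0$ is the density of real eigenvalues.

The behavior of the limits at large $a$ can be read off as well. Completing the square in Eq. (2.5) shows that, at fixed $|\epsilon|<2$, the variable $x$ is the sum of a uniform variable on $[-2a^2,2a^2]$ and an independent Gaussian of variance $2a^2$. By Eq. (5.12) and the bound $\operatorname{erfc}u\le e^{-u^2}$ for $u\ge0$, the distribution functions of $x$ in the two ensembles differ by at most $\sqrt\pi/4a$. So in both ensembles $x/2a^2$ becomes uniform on $[-1,1]$ as $a\to\infty$. This is the passage to the elliptic law noted in Ref. [2].

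The finite-$N$ densities themselves are known. Equation (4.1) is in Ref. [3], and formulas equivalent to Eqs. (5.6) and (5.10) are in Ref. [6] for even $N$. In the Pfaffian approach odd $N$ requires a separate argument [19]. The gain here lies in the derivation and in the passage to the limit. Lemma 2 replaces the joint eigenvalue density, the Pfaffian and the skew-orthogonal polynomials. It also shows that the oscillatory integral in the usual formula for $\rho_r$ is, up to normalization, the mean of a sign, so that it needs no estimate. Lemma 1 then supplies all three limits at once, without distinguishing the center, the bulk and the edges of the band.

The argument gives no rate of convergence, for which see Ref. [9], and it uses the Gaussian form of the ensembles. Efetov also applies Eqs. (2.5)–(2.7) to a disordered sample with diffusion coefficient $D_0$ and imaginary vector potential $h$, where $a^2=2\pi D_0h^2/\Delta$. That application rests on the saddle-point and zero-mode approximations of Ref. [2], which are neither used nor proved here.

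## Appendix

### A. The Jacobian for an eigenvalue and its eigenline

We prove Eq. (3.1) for $f\ge0$; the integrable case follows by linearity. By cutting the set of admissible lines into countably many pieces, we may work near one line and choose the unit representatives $v$ smoothly.

The pair $\zeta=(z,v)$ has $dn$ real coordinates, and so does $G=Xv-zv$. In each of the three cases the linear map $X\mapsto Xv$ is onto $\mathbb R^{dn}$. We can therefore split the real coordinates of $X$ as $(X',X'')$ so that $L=\partial G/\partial X'$ is an invertible square matrix on the piece considered. The equation $G=0$ then defines a smooth function $X'(\zeta,X'')$, with

$$
|\det\partial_\zeta X'|=|\det\partial_\zeta G|\,/\,|\det L| .
$$

Let $\mathcal P$ be the density of $X$. At fixed $X''$, the change of variables formula with multiplicities (the area formula) gives

$$
\int dX'\,\mathcal P\sum_{\zeta:\,G=0}f=\int d\zeta\;\frac{\mathcal P}{|\det L|}\,|\det\partial_\zeta G|\,f .
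$$

Now integrate over $X''$. On the affine space $Xv=zv$, the measure $\mathcal P\,dX''/|\det L|$ is $\phi_v(zv)$ times the conditional law of $X$.

It remains to compute $\det\partial_\zeta G$ at $G=0$. There

$$
dG=-v\,dz+(X-z)\,dv .
$$

The component of $dv$ along the line of $v$ is annihilated by $X-z$. The component in $v^\perp$ defines the volume element on the space of lines. With respect to the line of $v$ and its orthogonal complement, the differential is block triangular. Its diagonal blocks are $-1$ and $\tilde X-z$, where $\tilde X$ is the compression of $X$ to $v^\perp$. Since $\chi_n(w)=(w-z)\det(w-\tilde X)$, its determinant has modulus $|\chi_n'(z)|$. For a complex linear map the real Jacobian is the square of this modulus. Hence $|\det\partial_\zeta G|=|\chi_n'(z)|^d$, which proves Eq. (3.1).

### B. The distribution of $b$

A uniformly distributed complex line is spanned by $g+ih$, where $g$ and $h$ are independent standard Gaussian vectors in $\mathbb R^N$. The variable $R=(|g|^2+|h|^2)/2$ is independent of the line and has the gamma distribution with parameter $N$.

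The area of the parallelogram spanned by $g$ and $h$ does not change when $g+ih$ is multiplied by a phase. It therefore equals $2R\cos\theta\sin\theta=Rb$. Written as base times height, its square is a product of independent chi-square variables with $N$ and $N-1$ degrees of freedom. Thus, for every integer $k\ge1$,

$$
\langle b^{2k}\rangle=\frac{\langle(Rb)^{2k}\rangle}{\langle R^{2k}\rangle}=\frac{(N-1)N\cdots(N+2k-2)}{N(N+1)\cdots(N+2k-1)}=\frac{N-1}{N+2k-1}.
$$

These are the even moments of the density $(N-1)b^{N-2}$, and the even moments determine a distribution on $[0,1]$.
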